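# Randomized Regression Trees Attain Oracle Bayes Intervals with Exact Conditional Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized regression trees (RRT) add independent noise to the gain of every candidate split. They yield confidence intervals for leaf means whose coverage, conditional on the fitted tree, is exact for every mean vector. We determine these intervals asymptotically when there are many predictors and the mean is a tree plus Gaussian heterogeneity. First, their length is not monotone in the amount of noise: it has a cusp, and its minimum, at an explicit critical level. Second, at that level the interval coincides asymptotically with the credible interval of a Bayesian oracle who knows the true tree and the heterogeneity variance. In an overgrown tree it is therefore shorter than the unadjusted Wald interval. Third, with Gumbel noise and growing depth, the oracle is attained as long as it multiplies the effective sample size of a leaf by less than a logarithmic factor. No conditionally valid method can pass this threshold on most leaves.

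## 1 Introduction

A regression tree (Breiman et al., 1984) reports a mean response in each cell of a data-dependent partition. Two things make confidence intervals for these means difficult. The cells were chosen using the responses. In addition, the tree is usually overgrown, so a homogeneous region is cut into several leaves that each hold only part of the relevant data.

Conditional selective inference addresses the first difficulty. Tree-Values (Neufeld et al., 2022) conditions on the greedy splits, and the UV method (Rasines and Young, 2023) holds out part of the information. Both tend to give intervals longer than the Wald interval for a prespecified leaf, which is usually treated as the ideal. The second difficulty appears to have no remedy. Pooling similar leaves destroys coverage when they differ slightly, and uniformly valid confidence sets built around sparse "oracle" estimators are necessarily large (Pötscher, 2009).

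Bakshi, Huang, Panigrahi and Dempsey (2024) introduced the RRT and derived an exact pivot for it. Their experiments suggest that a little noise gives short intervals without harming the fit. To our knowledge, neither the length of these intervals nor the best amount of noise is known. We find both, and show that the RRT resolves the second difficulty as well as the first.

1. **Exact length.** Theorem 4.3 gives the asymptotic length as a function of the Gaussian noise level. For a studentized gain and $d$ candidate splits, the length is minimized at noise standard deviation $2\sqrt{2\log d}$.
2. **Oracle intervals with exact coverage.** At that level, the conditional interval pools across spurious splits and not across genuine ones. It does so by exactly the Bayes-optimal amount, although the algorithm uses no prior and does no pruning. Coverage remains exact in finite samples for every mean vector.
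3. **The limit of the phenomenon.** Theorem 4.4 extends the result to growing depth. With polynomially many independent predictors, the effective sample size of a leaf can be multiplied by any factor $o(\log n)$. Theorem 4.5 shows that, at any depth, no algorithm achieves a factor of larger order than $\log n$ on most leaves.

The length results are limits in probability under the model of Section 3.2, and are not worst-case bounds. As in the original RRT, the errors are Gaussian with known variance.

## 2 Worked Example and Other Related Work

**Example.** Take the regression function simulated by Bakshi et al. (2024),
$$f(x)=2\cdot 1_{(x_1\le0)}\{1+1_{(x_2>0)}+1_{(x_2x_3>0)}\},$$
with many independent normal predictors, and grow a tree of depth three. The function is constant on $Q=\{x_1>0\}$, which is cut into four leaves. Consider a leaf holding a quarter of $Q$, and let $c$ be the noise level divided by the critical one. Theorem 4.3 gives the following limits, provided that $\liminf\log p/\log(np)>(1-c^2)_+$.

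| $c$ | 0.5 | 0.8 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| RRT length / Wald length | 1.58 | 0.82 | **0.50** | 0.79 | 0.90 |

At $c=1$ the interval is asymptotically the Wald interval computed from all of $Q$. The ratio for UV(0.5) is $1.73$. For a prespecified leaf, no valid 90% interval has expected ratio below $0.80$ at any parameter value (Pratt, 1961).

The reason is that the gain is *quadratic*. As a heuristic, let a split have contrast $Z\sim\mathcal N(\theta,1)$, and suppose that it wins with probability proportional to $e^{(1-\kappa)Z^2/2}$. With many competitors the normalizing constant hardly depends on $Z$. Given that the split wins, $Z$ is then roughly $\mathcal N(\theta/\kappa,1/\kappa)$. The conditional 95% interval is $\kappa Z\pm1.96\sqrt\kappa$, which is the credible interval under a normal prior.

**Other related work.** Kivaranovic and Leeb (2021) show that polyhedral intervals typically have infinite expected length. Kivaranovic and Leeb (2020) show that noise added to the *response* bounds the length by that of data splitting, a bound which exceeds the Wald length. They also observe numerically that truncation sets with a gap can give shorter intervals. Gumbel noise on the gains is due to Bakshi and Panigrahi (2025). Bakshi, Gao, Gao and Panigrahi (2026) calibrate a data-dependent temperature by regret. These two papers prove validity and study length by simulation, and Neufeld et al. (2026) review the area.

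It is classical that a weighted observation can be more informative than an unweighted one (Bayarri and DeGroot, 1987; Iyengar et al., 1999; see also Di Tillio et al., 2021). This does not contradict the information inequality of Fithian et al. (2014). That inequality averages over selections for a fixed parameter, whereas here each selection has its own parameter.

Empirical Bayes methods correct for selection by shrinking (Efron, 2011). The resulting intervals have average coverage (Armstrong et al., 2022) or approximate selective coverage (Hoff and Tokdar, 2025). Ours have exact conditional coverage. Their centre turns out to be a tree shrinkage estimator of the form proposed for prediction by Hastie and Pregibon (1990) and Agarwal et al. (2022). The near-critical Gumbel rule resembles the split sampler of He and Hahn (2023). Our proof uses the planting technique of Achlioptas and Coja-Oghlan (2008).

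## 3 RRT algorithm and model

Let $X$ be an $n\times p$ design with no ties within a column. Given $X$, let $Y\sim\mathcal N(\mu,\sigma^2I_n)$. We identify a region $P$ with the observations it contains, and write $n_P$, $\bar Y_P$ and $\mu_P$ for their number, mean response and mean of $\mu$. Put $\bar\Phi=1-\Phi$ and $z_*=\Phi^{-1}(1-\alpha/2)$, where $\alpha<1/2$.

### 3.1 RRT algorithm and its intervals

Fix $\rho\in(0,1/2)$. The set $\chi_P$ consists of the splits, each specified by a predictor and an order statistic, that leave at least $\rho n_P$ observations on both sides. Let $d_P=|\chi_P|$. Every predictor contributes equally many candidates. A split $s$ with children $E,E'$ has unit contrast and gain
$$a_s=\sqrt{\frac{n_En_{E'}}{n_P}}\Big(\frac{1_E}{n_E}-\frac{1_{E'}}{n_{E'}}\Big),\qquad G(y;P,s)=\frac{(a_s^\top y)^2}{\hat\sigma_P^2(y)},$$
where $\hat\sigma_P^2(y)=n_P^{-1}\sum_{i\in P}(y_i-\bar y_P)^2$.

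Every region at depth $l=0,\dots,L-1$ is split at the maximizer of $G(Y;P,s)+W(s)$. The noise variables are independent and follow one of two rules.

- **(N)** $W(s)\sim\mathcal N(0,\tau_P^2)$, where $\tau_P=2c\sqrt{2\log d_P}$ and $c>0$ is fixed.
- **(S)** $W(s)$ is $2/(1-\kappa_l)$ times a standard Gumbel variable, where $0<\kappa_l\le1/2$. Equivalently, $s$ is drawn with probability proportional to $e^{(1-\kappa_l)G/2}$.

Studentizing removes the need for tuning. All proofs also apply when $\hat\sigma_P^2$ is replaced by the constant $\sigma^2+v$ of Section 3.2. Rule (N) is then the algorithm of Bakshi et al. (2024) on balanced splits, with noise level $2c(\sigma^2+v)\sqrt{2\log d_P/n_P}$ on their scale.

Let the splits $s_0,\dots,s_{L-1}$ lead through $P_0\supset\dots\supset P_L=R$. Write $\pi_l(y)$ for the probability that $s_l$ wins at $P_l$ when the response is $y$. Set $\Lambda=\prod_l\pi_l$ and $\nu=1_R/\sqrt{n_R}$. The RRT pivot and interval are
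$$F(\theta)=\frac{\int_{-\infty}^0\phi\{(\nu^\top Y+t-\theta)/\sigma\}\Lambda(Y+t\nu)\,dt}{\int_{-\infty}^\infty\phi\{(\nu^\top Y+t-\theta)/\sigma\}\Lambda(Y+t\nu)\,dt},\qquad C_R=\Big\{\frac{\theta}{\sqrt{n_R}}:\frac\alpha2\le F(\theta)\le1-\frac\alpha2\Big\}.$$

Regions off the path are disjoint from $R$, so their split probabilities do not depend on $t$. Hence $F(\nu^\top\mu)$ is the probability integral transform of $\nu^\top Y$ given the tree and $(I-\nu\nu^\top)Y$. As in Bakshi et al. (2024),
$$\mathbb P_\mu(\mu_R\in C_R\mid\text{fitted tree})=1-\alpha\qquad\text{for every }X\text{ and every }\mu\in\mathbb R^n. \tag{1}$$
By the monotone likelihood ratio, $F$ is decreasing, so $C_R$ is an interval.

### 3.2 TREE-model with heterogeneity

The following model is used only to evaluate the length and location of $C_R$. Let
$$\mu_i=f(X_i)+\Delta_i,\qquad \Delta_i\overset{iid}\sim\mathcal N(0,v),\qquad h=\frac{v}{\sigma^2+v},$$
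with $\Delta$ independent of $X$ and of the errors. The case $v=0$ is the usual piecewise constant model. Fix $\gamma\in(0,1)$ and let $n\to\infty$. All other model quantities may depend on $n$.

**(A1)** The rows of $X$ are i.i.d. with continuous marginals, taken without loss of generality to be uniform on $[0,1]$, and $p\le n^{1/\gamma}$. The predictors form mutually independent blocks of size at most $p/q$, where $q\to\infty$. Dependence within a block is arbitrary.

**(A2)** The function $f$ is bounded by $1/\gamma$ and is constant on the leaves of an axis-aligned tree $T^*$ of depth at most $L$. Each leaf has probability at least $\gamma$. At each internal node $B$, with split $(j_B,x_B)$, both children have conditional probability at least $\rho+\gamma$, and
$$\Gamma_B(j,x)\le\Gamma_B(j_B,x_B)-\gamma\,\mathrm{dist}(j,x)\quad\text{for all }(j,x).$$
Here $\Gamma_B(j,x)$ is the population variance of $f$ within $B$ explained by cutting predictor $j$ at $x$. The distance is $|x-x_B|$ if $j=j_B$, and $1$ otherwise.

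**(A3)** $\rho^Ln\ge n^\gamma$ and $\gamma\le\sigma^2\le\sigma^2+v\le1/\gamma$.

For a fixed $f$ and independent predictors, $\Gamma_B(j,\cdot)$ is continuous, and is convex between the thresholds of $T^*$. The inequality in (A2) then holds for small $\gamma$ whenever the population maximizer is unique, as it is in Section 2.

Consider an oracle who knows $T^*$ and $v$, and puts a flat prior on the leaf values of $f$. For a region $R$ inside a true leaf $Q$, the oracle's posterior for $\mu_R$ is normal with mean and variance
$$m_R^*=h\bar Y_R+(1-h)\bar Y_Q,\qquad V_R^*=\sigma^2\Big(\frac h{n_R}+\frac{1-h}{n_Q}\Big). \tag{2}$$
The squared ratio of the oracle length to the Wald length is $\Omega_R=h+(1-h)n_R/n_Q$.

## 4 Exact asymptotics for the intervals

Fix a sequence of $L$ left or right moves. It leads to a fitted leaf $R=P_L$, and its first $k$ moves lead to a leaf $Q$ of $T^*$. The splits $s_k,\dots,s_{L-1}$ are the spurious ones. Write $n_l=n_{P_l}$, $d_l=d_{P_l}$ and $a_l=a_{s_l}$.

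All limits below are uniform in the sequence of moves. They therefore apply to all leaves simultaneously when $L$ is fixed, and to all but a vanishing fraction otherwise. We write $C_R\simeq m\pm z_*\sqrt V$ if both endpoints agree up to $o_P(\sqrt V)$. The symbol $\tilde O$ hides a fixed power of $\log n$, and $\eta=n^{-\gamma/2}$.

In addition to (A1)–(A3), we assume one of the following.

- **Case (N).** Rule (N) is used, $L$ is fixed, and $\liminf\log q/\log(np)>(1-c^2)_+$. We then set $\kappa_l=\kappa(c)$ for all $l$, where
$$\kappa(c)=\begin{cases}c^{-2}-1,&c\le1,\\ 1-c^{-1},&c\ge1.\end{cases}$$
- **Case (S).** Rule (S) is used, $L$ may grow, and $\sum_{l=0}^{L-1}q^{-\kappa_l/4}\to0$.

Unless stated otherwise, sums and products over $l$ run from $k$ to $L-1$.

### 4.1 Conditional distribution of interest

Rescale so that $\sigma^2+v=1$. Then $\sigma^2=1-h$ and $Y=f+e$, where $f$ denotes the vector $(f(X_i))$ and $e\sim\mathcal N(0,I_n)$. The first lemma says that the noise does not disturb the genuine splits. It is proved in Supplement A.

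**Lemma 4.1.** *With probability tending to one, the first $k$ splits use the same predictors as $T^*$, and $P_k$ differs from $Q$ in $\tilde O(1)$ observations.*

The vectors $1_{P_k}/\sqrt{n_k},a_k,\dots,a_{L-1}$ are orthonormal. Telescoping the vectors $1_{P_l}/n_l$ gives
$$\nu=w_*\frac{1_{P_k}}{\sqrt{n_k}}+\sum_lw_la_l,\qquad w_*^2=\frac{n_R}{n_k},\qquad w_l^2=\frac{n_R}{n_{l+1}}-\frac{n_R}{n_l}, \tag{3}$$
and $w_la_l^\top Y=\sqrt{n_R}(\bar Y_{P_{l+1}}-\bar Y_{P_l})$. Define
$$\xi_l=a_l^\top e,\qquad J_0=\sigma^{-2}-\sum_lw_l^2\ \ge w_*^2,\qquad J=J_0+\sum_l\kappa_lw_l^2 .$$

Selection tilts each spurious contrast by a weight $g_l$, given by
$$g_l(z)=d_l\,\bar\Phi\Big(\frac{m_l-z^2}{\tau_{P_l}}\Big)\ \text{ in Case (N)},\qquad g_l(z)=\sqrt{\kappa_l}\,e^{(1-\kappa_l)z^2/2}\ \text{ in Case (S)}.$$
The constant $m_l$ is chosen so that $r_l=\phi g_l$ is a probability density. In Case (S), $r_l$ is the $\mathcal N(0,1/\kappa_l)$ density. The next lemma, proved in Supplement B, describes $r_l$ in Case (N). We drop the index $l$.

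**Lemma 4.2.** *Let $b^2=2\log d$, $\tau=2cb$, $\beta=(1-c^2)_+$ and $\lambda=\min(c,1)/(2c)$. Let $\xi$ have density $r$, and put $\zeta=-(\log r)'(\xi)$. As $d\to\infty$:*

*(i) $\xi^2/b^2\to\beta$ in probability, $(m-\beta b^2)/\tau^2\to\lambda$, and $\sup r\le d^{o(1)}$.*

*(ii) $\sup r/r(\xi)=O_P(1)$ and, locally uniformly in $x$,*
$$\log r(\xi+x)-\log r(\xi)=-\zeta x-\kappa(c)x^2/2+o_P(1).$$
*Moreover $\zeta=O_P(1)$, and $\zeta=o_P(1)$ if $c=1$.*

The main technical step is the following description of the selection probability, proved in Supplement C.

**Proposition 4.1.** *The joint law of $Y$ and the path is within $o(1)$ in total variation of a law under which, given the path, the $\xi_l$ are independent with densities $r_l$. Furthermore,*
$$\frac{\Lambda(Y+t\nu)}{\Lambda(Y)}=\mathcal E(t)\prod_l\frac{g_l(\xi_l+w_lt)}{g_l(\xi_l)},$$
*where $\sup_{|t|\le\log^3n}\mathcal E(t)=O_P(1)$ and $\mathcal E(x/\sqrt J)\to1$ in probability for each fixed $x$.*

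### 4.2 Intervals in closed form

Put $h_l=h+(1-h)\kappa_l$, and define
$$\hat m_R=\bar Y_{P_k}+\sum_lh_l(\bar Y_{P_{l+1}}-\bar Y_{P_l}),\qquad V_R=\sigma^2\Big\{\frac1{n_k}+\sum_lh_l\Big(\frac1{n_{l+1}}-\frac1{n_l}\Big)\Big\}.$$

**Theorem 4.3 (Gaussian noise).** *In Case (N),*
$$\frac{|C_R|}{2z_*\sigma/\sqrt{n_R}}=\sqrt{\Omega_R+\kappa(c)(1-\Omega_R)}+o_P(1).$$
*At the critical level $c=1$,*
$$C_R\simeq m_R^*\pm z_*\sqrt{V_R^*}.$$

**Theorem 4.4 (Gumbel noise, growing depth).** *In Case (S), $C_R\simeq\hat m_R\pm z_*\sqrt{V_R}$.*

*In particular, let $L=o(q^{1/8})$, let $u_n\to\infty$ arbitrarily slowly, and take $\kappa_l=\min\{1/2,(L-l)u_n/\log q\}$. Then*
$$V_R\le(1+o_P(1))\,\frac{\sigma^2}{n_R}\Big(\Omega_R+\frac{u_n}{\rho^2\log q}\Big),$$
*and $C_R\simeq m_R^*\pm z_*\sqrt{V_R^*}$ whenever $\Omega_R\log q/u_n\to\infty$ in probability.*

*Proof of both theorems.* Let $\zeta_l=-(\log r_l)'(\xi_l)$ and
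$$\hat\theta=\nu^\top Y-\sigma^2\sum_lw_l(\xi_l-\zeta_l).$$
Fix $\vartheta\in\mathbb R$ and take $\theta=\hat\theta+\sigma^2\sqrt J\vartheta$. Let $I(t)$ be the integrand in $F(\theta)$ divided by its value at $t=0$. Substituting $g_l=r_l/\phi$ in Proposition 4.1 gives
$$I(t)=\mathcal E(t)\exp\Big(\sqrt J\vartheta t+t\sum_lw_l\zeta_l-\frac{J_0t^2}2\Big)\prod_l\frac{r_l(\xi_l+w_lt)}{r_l(\xi_l)}. \tag{4}$$

In Case (S), $\zeta_l=\kappa_l\xi_l$, and (4) says exactly that $I(x/\sqrt J)=\mathcal E(x/\sqrt J)e^{\vartheta x-x^2/2}$. In Case (N) we have $\rho^L\le J_0\le J=O(1)$. Lemma 4.2(ii) then shows that $I(x/\sqrt J)\to e^{\vartheta x-x^2/2}$ in probability, and that the product in (4) is $O_P(1)$ uniformly in $t$. So in both cases, outside an event of arbitrarily small probability, $I(x/\sqrt J)\le Ce^{C|x|-x^2/C}$ on the range $|x|/\sqrt J\le\log^3n$.

To treat the remaining range, note that there are at most $(np)^L$ paths and $L=O(\log n)$. Hence $\Lambda(Y)\ge(np)^{-L-1}=e^{-O(\log^2n)}$ with probability tending to one. Since $\Lambda\le1$ and $\nu^\top Y-\theta=O_P(\log n)$,
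$$I(t)\le\exp\{O_P(\log^2n)(1+|t|)-t^2/2\}.$$
The integral of this bound over $|t|>\log^3n$ is $o_P(1)$.

Fubini's theorem and dominated convergence now give $F(\theta)\to\Phi(-\vartheta)$ in probability. As $F$ is monotone, the endpoints of $C_R$ are
$$\{\hat\theta+\sigma^2\sqrt J(\pm z_*+o_P(1))\}/\sqrt{n_R}.$$

By (3), $\sigma^4J/n_R=V_R$. By Lemma 4.1, with probability tending to one,
$$n_k/n_Q\to1,\qquad \bar Y_{P_k}-\bar Y_Q=\tilde O(1/n),\qquad \xi_l=a_l^\top Y+\tilde O(\eta).$$
This gives the length in Theorem 4.3. In Case (S), and in Case (N) with $c=1$, where $\zeta_l=o_P(1)$, it also gives $\hat\theta/\sqrt{n_R}=\hat m_R+o_P(\sqrt{V_R})$. When $c=1$ all $h_l$ equal $h$, and the sums telescope to (2).

For the last part of Theorem 4.4, the stated $\kappa_l$ satisfy
$$\sum_{l=0}^{L-1}q^{-\kappa_l/4}\le Lq^{-1/8}+\sum_{j\ge1}e^{-ju_n/4}\to0 .$$
Since $w_{L-j}^2\le(1-\rho)^{j-1}$, we have $\sum_l\kappa_lw_l^2\le u_n/(\rho^2\log q)$, which gives the bound on $V_R$. Up to negligible terms, $\sqrt{n_R}(\hat m_R-m_R^*)$ equals $(1-h)\sum_l\kappa_lw_l\xi_l$. Under the approximating law of Proposition 4.1, this has conditional mean zero and variance at most $\sum_l\kappa_lw_l^2=o_P(\Omega_R)$. ∎

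### 4.3 Optimality

The constant in the oracle length cannot be improved, even by giving up conditional coverage.

**Proposition 4.2.** *Add independent $\mathcal N(0,n^{-1}\log n)$ variables to the leaf values of $f$. Let any method select a region $R$ with $n_{R\cap Q}/n_R\to1$ in probability, and report an interval $C$ with $\mathbb P(\mu_R\in C)\ge1-\alpha$. Then for $0<\delta<1$,*
$$\limsup\mathbb P\big\{|C|\le2(1-\delta)z_*\sqrt{V_R^*}\big\}\le\frac{\alpha}{2\bar\Phi((1-\delta)z_*)}<1 .$$

*Proof.* Given $X$, $Y$ and the method's randomization, $\mu_R$ is normal with variance at least
$$\frac{\sigma^2h}{n_R}+(1-h)^2\Big(\frac{n_{R\cap Q}}{n_R}\Big)^2\Big(\frac{n_Q}{\sigma^2+v}+\frac n{\log n}\Big)^{-1}=(1-o_P(1))V_R^* .$$
On the event in the statement, $C$ therefore misses $\mu_R$ with posterior probability at least $2\bar\Phi((1-\delta)z_*)-o_P(1)$. Take expectations. ∎

With probability tending to one these perturbations preserve (A2), with a smaller $\gamma$. This is because $\Gamma_B(j,x)-\Gamma_B(j_B,x_B)$ is a quadratic form in the leaf values with coefficients $O(\mathrm{dist}(j,x))$. So Theorems 4.3 and 4.4 apply in the same experiment.

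The last result needs none of (A1)–(A3).

**Theorem 4.5.** *Let any randomized algorithm output a complete axis-aligned tree of depth $L$ with nonempty leaves. Suppose that it reports intervals $C_R$ whose coverage, conditional on the tree, is at least $1-\alpha$ for every $\mu$. Let $R$ be a uniformly chosen leaf. There is a universal constant $C$ such that, for every $X$, $\mu$, $L$ and $0<\delta\le1$,*
$$\mathbb P_\mu\Big\{|C_R|\ge\frac{\delta\sigma}{\sqrt{n_R\log(3np)}}\Big\}\ge1-2\alpha-C\delta .$$

*Proof.* Put $\ell=\log(3np)$ and $Z_R=\sqrt{n_R}(\bar Y_R-\mu_R)/\sigma$. Let $N(x)$ be the number of leaves with $|Z_R|>x$.

The union of the paths to $m$ leaves has at most
$$\sum_{l=0}^{L-1}\min(2^l,m)\le m\{2+\log_2(2^L/m)\}$$
internal nodes. It is determined by listing, in depth-first order, each node's split and which children are retained. There are at most $3np$ choices per node. For $m$ fixed disjoint regions the $Z_R$ are independent standard normal variables. A union bound gives
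$$\mathbb P\{N(x)\ge m\}\le\exp\big[m\ell\{2+\log_2(2^L/m)\}-mx^2/2\big].$$
This is at most $e^{-mx^2/4}$ when $m/2^L\ge4\cdot2^{-x^2/(4\ell)}$. Summing over $m$, for $x\ge2$,
$$\mathbb P(|Z_R|>x)=2^{-L}\mathbb EN(x)\le6\cdot2^{-x^2/(4\ell)} .$$
Thus $Z_R/\sqrt\ell$ has universal sub-Gaussian tails, and $U=\exp(\delta Z_R/\sqrt\ell)$ satisfies $\mathbb E|U-1|\le C\delta$.

Now fix the tree and the leaf, and let $\mu'=\mu+\delta\sigma\nu/\sqrt\ell$. The conditional likelihood ratio of $\mu'$ to $\mu$ is $U/\mathbb E(U\mid\text{tree},R)$. The two conditional laws are therefore within $\mathbb E(|U-1|\mid\text{tree},R)$ in total variation. Under $\mu$, the interval contains both $\mu_R$ and $\mu'_R$ with conditional probability at least $1-2\alpha$ minus this distance. Average over the tree and the leaf. ∎

When $q\ge n^\gamma$, Theorems 4.4 and 4.5 locate the threshold. Under (1), the oracle interval is attainable on all but a vanishing fraction of the leaves if $\Omega_R\log n\to\infty$. It is not attainable if $\Omega_R\log n\to0$.

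# SUPPLEMENTARY MATERIAL

Throughout, $\sigma^2+v=1$ and $C$ denotes a constant that may change. The assumptions give $L=O(\log n)$, $k=O(1)$, and $\|a_s\|_\infty,\|\nu\|_\infty\le\eta$ for every split and leaf that the algorithm can reach.

## Supplement A: The design and the genuine splits

A *box* is an intersection of at most $L+2$ coordinate half-spaces. Boxes cut out at most $e^{O(\log^2n)}$ subsets of the sample, including all singletons.

**Lemma A.1.** *With probability tending to one, $X$ has the following properties.*

*(i) For every box $E$, $n_E=n\mathbb P(E)+\tilde O(1+\sqrt{n\mathbb P(E)})$.*

*(ii) Let $P$ be a reachable region, and let $P'$ be $P$ or a descendant of it, at depth less than $L$. If $s\in\chi_P$ and $s'\in\chi_{P'}$ use different blocks, then $a_s^\top a_{s'}=\tilde O(\eta)$.*

*Proof.* Apply Bernstein's inequality and a union bound to the boxes with thresholds in $\{0,1/n,\dots,1\}$. Any box lies between two of these whose probabilities differ by at most $(L+2)/n$. This proves (i).

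The blocks remain independent conditionally on the box $P'$. So by (i), the $2\times2$ table of $s$ against $s'$ within $P'$ is a product table up to errors $\tilde O(\sqrt{n_{P'}})$. Since $s'$ is balanced, $a_{s'}^\top1_E=\tilde O(1)$ for the left child $E$ of $s$. On $P'$, the vector $a_s$ is a constant plus $O(\eta)1_E$, and $a_{s'}$ sums to zero. This proves (ii). ∎

From now on we condition on such an $X$. Call a vector $e$ *tame* if, for every box $E$,
$$\Big|\sum_{i\in E}e_i\Big|+\Big|\sum_{i\in E}(e_i^2-1)\Big|\le\sqrt{n_E}\log^7n .$$
By a union bound, a standard normal vector $\varepsilon$ satisfies, with probability tending to one,
$$\Big|\sum_E\varepsilon_i\Big|\le C\sqrt{n_E}\log n,\qquad\Big|\sum_E(\varepsilon_i^2-1)\Big|\le C\sqrt{n_E}\log^2n\qquad\text{for all boxes }E. \tag{5}$$
By Cauchy–Schwarz, (5) implies that $\varepsilon+u$ is tame whenever $\|u\|_2\le2\log^3n$.

Let $\Pi_e$ be the law of $(s_0,\dots,s_{k-1})$ when the response is $f+e$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

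**Lemma A.2.** *There are a set $\mathcal B$ of $\tilde O(1)$ observations and a class of "good" values of $(s_0,\dots,s_{k-1})$, neither depending on $e$, with the following properties.*

*(i) For tame $e$, the splits are good except with negligible $\Pi_e$-probability. Good splits use the predictors of $T^*$ and satisfy $P_k\triangle Q\subset\mathcal B$.*

*(ii) If $e,e'$ are tame and $\max_{i\in\mathcal B}|e_i-e_i'|=\tilde O(\eta)$, then at every good value $\Pi_{e'}=(1+\tilde O(\eta))\Pi_e$, up to a negligible additive term.*

*Proof.* We choose increasing powers $K_0,\dots,K_{k-1}$ of $\log n$ inductively. Let $B$ be the true node at depth $l$. Call a candidate at this depth *near* if it is induced by cutting predictor $j_B$ within $K_l/n$ of $x_B$. A sequence is good if all its splits are near.

Let $\mathcal B$ consist of the observations within $K_{k-1}/n$ of a threshold of $T^*$ in the corresponding predictor. It has $\tilde O(1)$ elements by Lemma A.1(i). If the splits above depth $l$ are near, then $|P_l\triangle B|=\tilde O(1)$, with an exponent that does not depend on $K_l$. The true cut then induces a candidate $s^*\in\chi_{P_l}$.

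For a candidate $s$ induced by $(j,x)$, with children $E,E'$, put
$$U=\Big(n_E,\sum_Ey_i,\ n_{E'},\sum_{E'}y_i\Big),\qquad\Psi(U)=\frac{U_2^2}{U_1}+\frac{U_4^2}{U_3},\qquad D=n\,\mathrm{dist}(j,x).$$
Then $(a_s^\top y)^2$ equals $\Psi(U)$ minus a term common to all candidates. Let $\bar U$ be the population counterpart of $U$, computed from $B$ and $f$ and multiplied by $n$. Let stars denote values at the true cut. We have
$$U^*-\bar U^*=\tilde O(\sqrt n),\qquad\bar U-\bar U^*=O(D),\qquad(U-U^*)-(\bar U-\bar U^*)=\tilde O(1+\sqrt D).$$
To obtain these, apply Lemma A.1(i) and tameness to the intersections of the true leaves with the half-spaces involved. For the last bound with $j=j_B$, use instead the slab between $x$ and $x_B$.

On the convex set $\{U_1,U_3\ge n/C,\ |U_2|,|U_4|\le Cn\}$, the function $\Psi$ has gradient $O(1)$ and Hessian $O(1/n)$. Since $D\le n$, (A2) yields
$$\Psi(U)-\Psi(U^*)=\Psi(\bar U)-\Psi(\bar U^*)+\tilde O(1+\sqrt D)\le-D/C+\tilde O(1).$$
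Also $\hat\sigma_{P_l}^2=1+\mathrm{Var}(f\mid B)+\tilde O(n^{-1/2})$. We can therefore choose $K_l$ so that every candidate that is not near has $G(s)\le G(s^*)-\log^3n$. Under either noise rule, the probability that any of them beats $s^*$ is negligible. This proves (i).

For a near candidate, $U-U^*$ is $\tilde O(1)$ and involves only observations in $\mathcal B$. Moreover,
$$G(s)-G(s^*)=\frac{\nabla\Psi(\bar U^*)^\top(U-U^*)}{1+\mathrm{Var}(f\mid B)}+\tilde O(n^{-1/2}).$$
So replacing $e$ by $e'$ changes every difference of near gains by $\tilde O(\eta)$.

Given the other noise variables, $s$ wins among the near candidates when $W(s)$ exceeds a threshold, and this threshold moves by $\tilde O(\eta)$. Under both rules the hazard rate of $W(s)$ is $\tilde O(1)$ on $(-\infty,2\log^3n]$, and $\mathbb P\{W(s)>\log^3n\}$ is negligible. The winning probability thus changes by a factor $1+\tilde O(\eta)$ and a negligible term. Multiplying over the $k$ levels proves (ii). ∎

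Lemma 4.1 follows from part (i) and (5).

## Supplement B: Proof of Lemma 4.2

(i) Let $Z,Z'$ be independent standard normal variables. By definition, $\mathbb P(Z^2+\tau Z'>m)=1/d=e^{-b^2/2}$, and $r$ is the density of $Z$ given this event. With $(x,y)=(Z,Z')/b$, the event is $\{x^2+2cy>m/b^2\}$.

The pair $(x,y)$ satisfies the Gaussian large deviation principle with speed $b^2$ and rate $(x^2+y^2)/2$. The maximum of $x^2+2cy$ over a centred disc is continuous and strictly increasing in the radius. On the unit disc it is attained only where $x^2=\beta$ and $y=\min(c,1)$. Hence $m/b^2\to\beta+2c\min(c,1)$, and the conditional law concentrates at the maximizers. This gives the first two claims.

For any $z$, the point $(z/b,(m-z^2)_+/(\tau b))$ satisfies $x^2+2cy\ge m/b^2$, so its norm is at least $1-o(1)$ uniformly in $z$. Therefore
$$r(z)\le d\exp\{-z^2/2-(m-z^2)_+^2/(2\tau^2)\}\le d^{o(1)} .$$

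(ii) The function $u\mapsto\log r(\sqrt u)$ is concave on $[0,\infty)$. The sets $I_j$ on which it is within $j$ of its maximum are nested intervals with $|I_j|\le j|I_1|$. The set $\{z\ge0:z^2\in[u_1,u_2]\}$ has length $(u_2-u_1)/(\sqrt{u_1}+\sqrt{u_2})$. So $\{z:z^2\in I_j\}$ is at most $2j$ times as long as $\{z:z^2\in I_1\}$, and
$$\mathbb P(\xi^2\in I_{j+1}\setminus I_j)\le2(j+1)e^{1-j}.$$
This proves $\sup r/r(\xi)=O_P(1)$.

Let $\psi=\phi/\bar\Phi$ and $u=(m-z^2)/\tau$. Then
$$-(\log r)''(z)=1-\frac{2\psi(u)}\tau+\frac{4z^2\psi'(u)}{\tau^2}.$$
As $u\to\infty$, $\psi(u)/u\to1$ and $\psi'(u)\to1$. When $z^2/b^2\to\beta$, the right side therefore tends to $1-2\lambda+\beta/c^2=\kappa(c)$. The expansion follows from (i) and Taylor's theorem.

The left side of the expansion is at most $\log\{\sup r/r(\xi)\}=O_P(1)$, whatever $x$ is. Taking $x=\pm1$ gives $\zeta=O_P(1)$. If $\kappa(c)=0$, taking $x=\pm x_0$ with $x_0$ fixed and arbitrarily large gives $\zeta=o_P(1)$. ∎

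## Supplement C: Proof of Proposition 4.1

**Step 1: Truncation.** Fix $x$ and put $t_x=x/\sqrt J$, which is a function of the path. There are numbers $A=O(\sqrt{\log n})$ and $H\ge1$, and sets $S_l\subset[-A,A]$, such that uniformly in the path
$$\sup r_l\le H\phi(A),\qquad\frac{L^2H}q\to0,\qquad\sum_l\delta_l\to0,\qquad\sum_l\int_{|z+w_lt_x|>A}r_l(z)\,dz\to0, \tag{6}$$
where $\delta_l=\int_{S_l^c}r_l$.

- In Case (S), take $A^2=\log q$, $H=\sqrt q$ and $S_l=[-A,A]$. The hypothesis gives $L=o(q^{1/8})$ and $\min_l\kappa_l\log q\to\infty$. Since $|w_lt_x|\le|x|/\sqrt{\kappa_l}$, both tail integrals at level $l$ are eventually at most $q^{-\kappa_l/4}$. Also $J\ge\min_l\kappa_l$, so $|t_x|\le\log^3n$ eventually.
- In Case (N), $t_x$ is bounded. Take $A^2=2(1-2\epsilon)\log q$ and $H=q^{1-\epsilon}$, with $\epsilon>0$ so small that $\liminf A^2/b^2>\beta$. Take $S_l=\{z:|z^2/b^2-\beta|\le\epsilon_n\}$ with $\epsilon_n\to0$ slowly. Then (6) follows from Lemma 4.2(i).

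In both cases $|(\log g_l)'(z)|\le C|z|$. In Case (N) this holds because $\psi$ is increasing and $\psi(m/\tau)=O(\tau)$. So changing an argument of size $\tilde O(1)$ by $\tilde O(\eta)$ multiplies $g_l$ by $1+\tilde O(\eta)$.

**Step 2: A planted experiment.** Let $\varepsilon,\varepsilon^*$ be independent standard normal vectors. Swap their coordinates in $\mathcal B$ to obtain $\varepsilon'$, which equals $\varepsilon$ off $\mathcal B$, and $\varepsilon''$, which equals $\varepsilon$ on $\mathcal B$. These two vectors are again independent and standard normal.

Draw $(s_0,\dots,s_{k-1})$ from $\Pi_{\varepsilon''}$. For $l\ge k$, draw $s_l$ uniformly from $\chi_{P_l}$. Given the path, draw independent $\xi_l\sim r_l$, and set
$$e=\varepsilon+\sum_l(\xi_l-a_l^\top\varepsilon)a_l,\qquad Y=f+e .$$
Then $a_l^\top e=\xi_l$. Given the path, $\varepsilon'$ is standard normal and independent of the $\xi_l$. Steps 2–4 take place in this experiment.

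With probability tending to one, all of the following hold:

- The vectors $\varepsilon,\varepsilon',\varepsilon''$ satisfy (5).
- The first $k$ splits are good and have $\Pi_{\varepsilon''}$-probability at least $(np)^{-k-1}$.
- The splits $s_k,\dots,s_{L-1}$ use distinct blocks. This fails with probability at most $L^2/q$.
- $|\xi_l|\le A$ and $|\xi_l+w_lt_x|\le A$ for all $l$.

We work on this event. For $|t|\le\log^3n$, the vector $e+t\nu$ is tame and is within $\tilde O(\eta)$ of $\varepsilon''$ on $\mathcal B$. By Lemma A.2(ii), at the drawn splits,
$$\sup_{|t|\le\log^3n}\big|\Pi_{e+t\nu}/\Pi_{\varepsilon''}-1\big|\to0 . \tag{7}$$

**Step 3: A law of large numbers over candidates.** For $l\ge k$ and $s\in\chi_{P_l}$, let
$$z_s(t)=a_s^\top(Y+t\nu)/\hat\sigma_{P_l}(Y+t\nu),$$
whose square is the gain. The vector $f$ is constant on $P_l$ apart from $\tilde O(1)$ entries. Hence $a_s^\top f=\tilde O(\eta)$ and $\hat\sigma_{P_l}=1+\tilde O(\eta)$. Also $a_s^\top(\varepsilon-\varepsilon')=\tilde O(\eta)$ and $a_s^\top1_{P_k}=0$. By (3), uniformly in $|t|\le\log^3n$,
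$$z_s(t)=a_s^\top\varepsilon'+\sum_{i=k}^{L-1}(a_s^\top a_i)(\xi_i+w_it-a_i^\top\varepsilon')+\tilde O(\eta).$$

Call $s$ *ordinary* if it shares no block with $s_k,\dots,s_{L-1}$. By Lemma A.1(ii), up to errors $\tilde O(\eta)$,
$$z_s(t)=\begin{cases}a_s^\top\varepsilon',&s\text{ ordinary},\\ \{a_s-(a_s^\top a_i)a_i\}^\top\varepsilon'+(a_s^\top a_i)(\xi_i+w_it),&s\text{ in the block of }s_i.\end{cases} \tag{8}$$
In particular, $z_{s_l}(t)=\xi_l+w_lt+\tilde O(\eta)$.

Call $s$ *core* if it is ordinary and $a_s^\top\varepsilon'\in S_l$. Let $N_l(t)=d_l^{-1}\sum_sg_l(z_s(t))$, and let $N_l^\circ(t)$ be the contribution of the core candidates. We claim that
$$\sum_l\sup_{|t|\le\log^3n}|N_l^\circ(t)-1|=o_P(1),\qquad\sum_l\{N_l(t_x)-N_l^\circ(t_x)\}=o_P(1). \tag{9}$$
By Step 1 we may replace $z_s(t)$ by the right side of (8). We then compute moments given the path alone.

*Core candidates.* Their contribution no longer depends on $t$, and its mean lies in $[1-\delta_l-L/q,\,1]$. Each term $g_l1_{S_l}$ is at most $H$ and has mean at most one. Pairs of candidates in the same block form a fraction at most $1/q$ of all pairs, so they contribute at most $H/q$ to the variance.

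A pair in different blocks has correlation $\tilde O(\eta)$. Its joint density on $[-A,A]^2$ is therefore $1+\tilde O(\eta)$ times the product density. The variance is thus at most $H/q+\tilde O(\eta)$. Summing the biases and standard deviations over $l$, and using (6), gives the first claim.

*Other candidates.* The remaining ordinary candidates contribute at most $\delta_l$ in expectation. For a candidate in the block of $s_i$, the second line of (8) would be standard normal if $\xi_i+w_it_x$ were. The density of $\xi_i+w_it_x$ is at most $H\phi$ on $[-A,A]$. So the expected weight of this candidate on the event $|\xi_i+w_it_x|\le A$ is at most $H$.

Such candidates form a fraction at most $L/q$ of $\chi_{P_l}$. The total expectation over all levels is at most $\sum_l\delta_l+L^2H/q\to0$. This proves (9).

**Step 4: Winning probabilities.** Let $\varrho_l(t)=d_l\pi_l(Y+t\nu)/g_l(\xi_l+w_lt)$. We show that
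$$\sup_{|t|\le\log^3n}\prod_l\varrho_l(t)=O_P(1),\qquad\prod_l\varrho_l(t_x)\to1\text{ in probability}. \tag{10}$$
In Case (S), $\varrho_l(t)=(1+\tilde O(\eta))/N_l(t)$ and $N_l\ge N_l^\circ$, so (10) follows from (9).

In Case (N), $L$ is fixed, so consider one level. Define
$$K(u,z)=\frac{\bar\Phi\{(m+u-z^2)/\tau\}}{\bar\Phi\{(m-z^2)/\tau\}}=\exp\Big\{-\frac1\tau\int_0^u\psi\Big(\frac{m+u'-z^2}\tau\Big)du'\Big\}.$$
Let $M=\max_{s\ne s_l}\{z_s(t)^2+W(s)\}-m$, and let the subscript $W$ denote integration over the noise alone. Then
$$\varrho_l(t)=(1+\tilde O(\eta))\,\mathbb E_WK(M,z_{s_l}(t)).$$
For all $u$ and $z$ we have $K(u,z)\le e^{C|u|}$. By Lemma 4.2(i), $K(u,z)\to e^{-\lambda u}$ locally uniformly in $u$ when $z^2/b^2\to\beta$.

For $u\ge0$ put $\bar u=\min(u,\lambda\tau^2/3)$. Since $\psi(y)\ge y$, every core candidate has $K(-u,z_s(t))\ge e^{\lambda\bar u/2}$ for large $n$. Hence
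$$\mathbb P_W(M\le-u)\le\exp\{-N_l^\circ(t)e^{\lambda\bar u/2}\}.$$
On the other hand, for every $z$ and $u\ge0$,
$$K(u,z)\le1,\qquad K(-u,z)\le\min\{e^{Cu},1/\bar\Phi(m/\tau)\}\le e^{C'\bar u}.$$
Together with (9), these bounds show that $\mathbb E_WK(M,z)^2\le C$ for all $z$ and all $|t|\le\log^3n$, with probability tending to one. This gives the first part of (10), and also uniform integrability.

At $t=t_x$, (9) gives, for each fixed $u$,
$$\sum_{s\ne s_l}\bar\Phi\Big(\frac{m+u-z_s^2}\tau\Big)=\frac1{d_l}\sum_{s\ne s_l}g_l(z_s)K(u,z_s)\to e^{-\lambda u}$$
in probability. The core terms are uniformly small, and the other terms have vanishing sum. Thus $\mathbb P_W(M\le u)\to\exp(-e^{-\lambda u})$, so $e^{-\lambda M}$ is asymptotically standard exponential. Since $z_{s_l}(t_x)^2/b^2\to\beta$, uniform integrability gives $\mathbb E_WK(M,z_{s_l}(t_x))\to1$. This proves (10).

**Step 5: Return to the actual experiment.** In the planted experiment put $Z_l=a_l^\top\varepsilon$. For a fixed path, the map $(\varepsilon,\xi)\mapsto(e,Z)$ exchanges orthonormal coordinates. Writing $\phi$ for the standard normal density in any dimension, the planted density of $(\text{path},e,Z,\varepsilon^*)$ is therefore
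$$\phi(e)\phi(Z)\phi(\varepsilon^*)\,\Pi_{\varepsilon''}(s_0,\dots,s_{k-1})\prod_l\frac{g_l(a_l^\top e)}{d_l}.$$
Enlarge the actual experiment by independent standard normal vectors $Z$ and $\varepsilon^*$. Its density is then
$$\phi(e)\phi(Z)\phi(\varepsilon^*)\,\Pi_e(s_0,\dots,s_{k-1})\prod_l\pi_l(Y).$$

The ratio of the second density to the first is $\mathcal L=(\Pi_e/\Pi_{\varepsilon''})\prod_l\varrho_l(0)$. By (7) and by (10) with $x=0$, it tends to one in planted probability. The total variation distance equals the planted expectation of $(1-\mathcal L)_+$, so it tends to zero.

Finally,
$$\mathcal E(t)=\frac{\Pi_{e+t\nu}}{\Pi_e}\prod_l\frac{\varrho_l(t)}{\varrho_l(0)} .$$
By (7) and (10), this has the stated properties under the planted law, and hence under the actual law. ∎
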